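# Multiscale Linear Approximation to Wasserstein Joint Chance Constraints: Bounded Conservativeness from Log-Concave Samples Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear approximations allow Wasserstein joint chance constraints with right-hand-side uncertainty to be embedded in mixed-integer and multilevel models. They may, however, reject decisions whose risk is far below the permitted level $\epsilon$. This paper bounds that loss for $P$ joint constraints, given polynomially many i.i.d. samples from an unknown log-concave distribution. We construct a Multiscale Linear Approximation (MLA) of polynomial size from the samples alone.

Fix $a,\eta>0$, let $P\le\epsilon^{-a}$, and let $\epsilon$ be small enough. With high probability, and for every Wasserstein radius, MLA is safe and contains every decision that is exactly feasible at risk $(1-\eta)\epsilon/(\lfloor a\rfloor+1)$. For arbitrary $P$ and $\epsilon$, the loss in risk is a factor $O(\log^2P)$. Under a condition on the marginal hazard rates, and for sufficiently small $\epsilon$, it is only $1/(1-\eta)$.

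In contrast, the worst-case CVaR approximation and its strengthened form lose a factor $\Omega(\sqrt{P\epsilon})$ on uniform data for every fixed choice of their hyperparameters. We also give a smaller formulation that is safe for all data and loses $O(\log^2P)$ on log-concave data. The constants in these bounds are large, and no computational speedup is claimed.

## 1. Introduction

Power system operators and other decision-makers must often keep many uncertain constraints satisfied at once, with only historical data to describe the uncertainty. A standard model uses a Wasserstein distributionally robust joint chance constraint with right-hand-side uncertainty (RHS-WDRJCC):

$$\min_{x\in\mathcal X}c(x)\quad\text{s.t.}\quad\sup_{\mathbb P\in\mathcal F_N(\theta)}\mathbb P\big[a_p^\top x>b_p^\top\xi+d_p\text{ for some }p\in[P]\big]\le\epsilon.\tag{1}$$

Here $\mathcal F_N(\theta)$ is the 1-Wasserstein ball of radius $\theta$ around the empirical distribution of $N$ samples.

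Problem (1) has exact mixed-integer reformulations (Xie 2021, Ho-Nguyen et al. 2022, Chen et al. 2024). Zhou et al. (2024) point out that these are costly in unit commitment and unsuitable for the lower level of a bilevel problem. Such applications call for one polyhedron, chosen before the objective is known. Their Strengthened and Faster Linear Approximation (SFLA) supplies one with about $\epsilon NP$ constraints. It is safe, but its exactness guarantees with fixed hyperparameters cover only cases in which no sample is violated. This leaves a basic question: *how little conservativeness can one polynomial-size linear formulation have, if it is built from the data alone?*

The closest work improves the conditional value-at-risk (CVaR) approximation of Nemirovski and Shapiro (2006). One can rescale its rows (Chen et al. 2010), rescale its scenarios (Chen et al. 2023, Jiang and Chen 2026), or solve a sequence of convex programs (Wang et al. 2026). These methods adapt to a particular objective, and optimal scenario scaling is NP-hard.

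Log-concavity offers a different route. It makes the classical chance constraint convex (Prékopa 1973), and Shen and Jiang (2021) extend this to Wasserstein balls with a log-concave center. Their algorithm works with the distribution itself and does not give a compact linear formulation. Formulations with a constant loss are known in special cases, such as two-sided Gaussian constraints (Lubin et al. 2015). We know of no published linear formulation of polynomial size with even a polylogarithmic loss for all log-concave distributions.

The contributions of this paper are as follows.

1. We propose MLA, which uses no density, potential or fitted model. For every log-concave distribution and small $\epsilon$, its loss is $O(\log(P/\epsilon)/\log(1/(\epsilon\log P)))$. This is constant when $P$ is polynomial in $1/\epsilon$. The precise bound is computed from the samples and can be arbitrarily close to one (Theorem 1, Corollaries 1 and 2).
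2. We show that fixed rescalings of CVaR cannot achieve this. Row and scenario scalings lose $\Omega(\sqrt{P\epsilon})$, and arbitrary scalings of scenario–row pairs lose $\Omega(\log(P\epsilon))$ (Theorem 2).
3. We give explicit pairwise scalings that lose only $O(\log^2P)$ on log-concave data. This formulation is safe for every data set and has no more constraints than SFLA (Theorem 3).

Section 2 fixes the model. Section 3 presents the formulations and their properties, and Section 4 applies them to robustness maximization. Section 5 concludes. The Appendix contains the proofs.

## 2. Problem Formulation

Throughout, $P\ge2$, $\epsilon\in(0,1)$, $\theta>0$ and $b_p\ne0$. Logarithms are natural. Vector inequalities and positive parts are taken coordinatewise.

### 2.1. Exact Reformulation

Put $u_p=-b_p^\top\xi/\|b_p\|_*$ and $y_p(x)=(d_p-a_p^\top x)/\|b_p\|_*$, so that safety means $u\le y(x)$. The samples give vectors $u_i=(u_{ip})_p$ with empirical distribution $\mathbb P_N$. Define

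$$g_N(y)=\mathbb P_N[u\not\le y],\qquad \rho^N_\epsilon(y)=\int_0^\infty\big(\epsilon-g_N(y-t\mathbf 1)\big)^+dt.$$

Let $\mathrm{dist}_i=(\min_p(y_p-u_{ip}))^+$. By Chen et al. (2024), the constraint in (1) holds if and only if $\epsilon s-\frac1N\sum_i(s-\mathrm{dist}_i)^+\ge\theta$ for some $s\ge0$. The left side equals $\int_0^s(\epsilon-g_N(y-t\mathbf 1))\,dt$. Maximizing over $s$ gives the exact feasible region

$$\mathcal X_{\rm Exact}(\epsilon,\theta)=\{x\in\mathcal X:\rho^N_\epsilon(y(x))\ge\theta\}.\tag{2}$$

### 2.2. Convex Inner-Approximations

Let $u_{(1)p}\ge\dots\ge u_{(N)p}$ be the sorted values of row $p$. Put $k=\lfloor\epsilon N\rfloor$ and $q_p=u_{(k+1)p}$. For slopes $\kappa_{ip}\ge0$, let $\mathcal X(\kappa)$ consist of the $x\in\mathcal X$ for which there are $s>0$ and $r\ge0$ with

$$\sum_ir_i\le\epsilon Ns,\qquad \kappa_{ip}\big(y_p(x)-u_{ip}\big)\ge s-r_i\quad\text{whenever }u_{ip}>q_p.\tag{3}$$

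SFLA, the linear approximation (LA) of Chen et al. (2023), and weighted worst-case CVaR (W-CVaR) are each contained in some $\mathcal X(\kappa)$ with *product slopes* $\kappa_{ip}=\kappa_iw_p$. This follows by dropping the term in $\theta$, and any further constraints, from their formulations.

We say that an approximation $\mathcal X'$ has *conservativeness factor* $\Lambda$ if

$$\mathcal X_{\rm Exact}(\epsilon/\Lambda,\theta)\subseteq\mathcal X'\subseteq\mathcal X_{\rm Exact}(\epsilon,\theta).$$

For every objective, its optimal value then lies between the exact values at risks $\epsilon$ and $\epsilon/\Lambda$. The set $\mathcal X$ need not be convex.

**Assumption 1.** The samples are i.i.d. from a distribution $\mathbb P^*$ with a log-concave density.

Nothing else about $\mathbb P^*$ is known, and the dimension of $\xi$ is arbitrary. We write $g(y)=\mathbb P^*[u\not\le y]$. For a failure probability $\beta\in(0,1)$, put

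$$\delta=\frac8N\log\frac{16P(2N+1)}{\beta}.$$

## 3. Multiscale Linear Approximation

### 3.1. Derivation and Formulation

MLA starts from the linear relaxation of the extended formulation of Luedtke et al. (2010). By threshold rounding (Lovász 1983), each point of that relaxation dominates the mean of a random vector $Y$ with small expected risk. Since $-\log(1-g)$ is convex, the mean would also have small risk if $g(Y)$ were always small.

The obstacle is that risk is capped at one. The vector $Y$ can occasionally move very far into the unsafe region without paying for the distance.

We measure that distance by shrinking $Y$ toward a very safe anchor $z$. For a feasible point, log-concavity implies that shrinking by a factor $M$ reduces the excess risk by about that factor. Imposing this at a few scales detects the distant excursions.

Fix $\eta\in(0,1/2]$ and set

$$J=\Big\lceil\frac{14}\eta\Big\rceil,\quad\Delta=\frac\epsilon J,\quad\ell=\log(80P^2J),\quad M=\frac1{32J^2\ell\,\epsilon},\quad m=\Big\lceil\frac{\Delta N}{10P}\Big\rceil.$$

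Suppose $M\ge2$ and $J^2P\delta\le\epsilon$. Two anchors and the number $n$ of scales are read from the sorted data:

$$z_p=u_{(m+1)p},\quad z'_p=u_{(2m+1)p},\quad R=\max_p\frac{z_p-q_p}{z_p-z'_p},\quad n=\max\Big\{1,\Big\lceil\frac{\log R}{\log M}\Big\rceil\Big\}.\tag{4}$$

For $j\in[J-14]$, let $\mathcal R_j$ be the set of $y$ for which there are $\zeta$ and $r\ge0$ satisfying the following, for all $i\in[N]$, $p\in[P]$, $h\in[k]$ and $\nu=0,\dots,n-1$:

$$1\ge\zeta_{p1}\ge\dots\ge\zeta_{pk}\ge0,\qquad y_p\ge u_{(1)p}-\sum_{h=1}^k\big(u_{(h)p}-u_{(h+1)p}\big)\zeta_{ph},\tag{5a}$$

$$r_{i\nu}\ge\zeta_{ph}\quad\text{whenever }u_i\le z\text{ and }z_p-u_{ip}<M^{-\nu}\big(z_p-u_{(h+1)p}\big),\tag{5b}$$

$$\frac1N\sum_ir_{i\nu}\le M^{-\nu}\,\frac{(j+5)\Delta}{n}.\tag{5c}$$

These polyhedra approximate sublevel sets of the risk. To include the radius, we discretize the integral in (2). For $e\in[J-14]$, let

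$$\mathcal Y_e=\Big\{y:\ \exists\,t_e,\dots,t_{J-14}\ge0\text{ with }y-t_j\mathbf 1\in\mathcal R_j\text{ for each }j,\ \ \Delta\sum_{j\ge e}t_j\ge\theta\Big\}.$$

The proposed approximation is

$$\mathcal X_{\rm MLA}(\theta)=\Big\{x\in\mathcal X:\ y(x)\in\operatorname{cl\,conv}\bigcup_e\mathcal Y_e\Big\}.\tag{6}$$

### 3.2. Key Properties and Practical Relevance

#### 3.2.1. Computational Tractability

For each $(i,p,\nu)$, only the smallest admissible $h$ is needed in (5b). Hence $\mathcal R_j$ has $O(nkP)$ variables and constraints.

The closed convex hull of nonempty polyhedra has a linear extended formulation whose size is of the order of the sum of their sizes (Balas 1998). Each $\mathcal Y_e$ contains all sufficiently large $y$. Thus (6) has size $O(n\epsilon NP/\eta^2)$, which is $O(n/\eta^2)$ times that of SFLA.

The formulation has no binary variables and does not depend on $c$ or $\mathcal X$. It can therefore be used in a lower-level problem whose costs are set by a leader.

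#### 3.2.2. Safety and Bounded Conservativeness

**Theorem 1.** *Suppose Assumption 1 holds, $M\ge2$ and $J^2P\delta\le\epsilon$. With probability at least $1-\beta$, both of the following hold.*

*(i) $R\le120PJ$.*

*(ii) If $nM^{n-1}J^2P\delta\le\epsilon$, then for all $\theta>0$,*

$$\mathcal X_{\rm Exact}\Big(\frac{(1-\eta)\epsilon}n,\frac\theta n\Big)\subseteq\mathcal X_{\rm MLA}(\theta)\subseteq\mathcal X_{\rm Exact}(\epsilon,\theta).$$

*In particular, MLA then has conservativeness factor $n/(1-\eta)$.*

The condition in (ii) can be checked from the data. Since $M^{n-1}\le R$, part (i) shows that $N=\tilde O(P^2/(\epsilon\eta^3))$ samples always suffice, where $\tilde O$ hides logarithmic factors.

**Corollary 1.** *Under Assumption 1 and with this sample size, each statement below holds with probability at least $1-\beta$.*

*(i) For every $a>0$ and $\eta\in(0,1/2]$ there is $\epsilon_0(a,\eta)>0$ with the following property. If $\epsilon\le\epsilon_0$ and $P\le\epsilon^{-a}$, then MLA has conservativeness factor $(\lfloor a\rfloor+1)/(1-\eta)$.*

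*(ii) For arbitrary $P$ and $\epsilon$, build MLA with $\eta=1/2$ at the risk level $\min\{\epsilon,1/(64J^2\ell)\}$. Its conservativeness factor relative to $\epsilon$ is $O(\log P+\epsilon\log^2P)$.*

The number of scales depends only on the marginals. If their tails are regular and the risk is small, one scale suffices, whatever the log-concave dependence between the rows.

**Corollary 2.** *Suppose Assumption 1 holds and $J^2P\delta\le\epsilon$. Suppose the hazard rate of each $u_p$ grows by at most a factor $H\ge1$ between its median and its upper $\Delta/(40P)$-quantile. If $\epsilon\le1/(1280J^2H\ell^2)$, then with probability at least $1-\beta$, for all $\theta>0$,*

$$\mathcal X_{\rm Exact}((1-\eta)\epsilon,\theta)\subseteq\mathcal X_{\rm MLA}(\theta)\subseteq\mathcal X_{\rm Exact}(\epsilon,\theta).$$

Here $N=\tilde O(P/(\epsilon\eta^2))$ samples suffice. One may take $H=2$ for Laplace or logistic marginals, and $H=O(\sqrt{\log(P/\Delta)})$ for normal marginals.

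#### 3.2.3. Comparison with Scaled CVaR Approximations

**Theorem 2.** *Let $\xi$ be uniform on $[0,1]^P$, let $\mathcal X=[0,1]^P$, and let safety mean $x\le\xi$, with the Euclidean norm. Suppose $P$ is even, $\epsilon\le1/8$, and $P\epsilon$ exceeds a sufficiently large absolute constant. There is $\theta_0>0$ such that, almost surely for all large $N$ and all $\theta\le\theta_0$,*

$$\mathcal X_{\rm Exact}(\epsilon/\Lambda,\theta)\not\subseteq\mathcal X(\kappa)$$

*(i) for all product slopes, with $\Lambda=\sqrt{P\epsilon}/28$;*

*(ii) for all slopes, with $\Lambda=\log(P\epsilon)/40$.*

*The slopes may depend on the data.*

For example, let $P\approx\epsilon^{-2}$ and $\epsilon\to0$. SFLA, LA and W-CVaR lose $\Omega(\epsilon^{-1/2})$, and every approximation of the form (3) has an unbounded loss. The loss of MLA stays bounded.

MLA is safe with high probability under Assumption 1, whereas SFLA is always safe. A polylogarithmic factor is compatible with this stronger form of safety. Set

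$$\ell_0=\log(4800P^2),\qquad\Lambda_0=60\ell_0^2,\qquad\alpha=\epsilon/\Lambda_0.$$

Compute $q,z,z'$ as above, with $\alpha$ in place of $\epsilon$ and $J=20$. Let $\kappa_{ip}=4\ell_0/(z_p-u_{ip})$ if $u_i<z'$ in every coordinate, and let $\kappa_{ip}=0$ otherwise. The pairwise-scaled region $\mathcal X_{\rm PS}(\theta)$ consists of the $x\in\mathcal X$ for which $y=y(x)-(2\theta/\epsilon)\mathbf 1$ and some $r\ge0$ satisfy

$$y\ge q,\qquad\sum_ir_i\le\frac{\epsilon N}2,\qquad\kappa_{ip}(y_p-u_{ip})\ge1-r_i\quad\text{whenever }u_{ip}>q_p.\tag{7}$$

Apart from nonnegativity, there are at most $\lfloor\alpha N\rfloor P+P+1$ constraints.

**Theorem 3.** *For every data set with $N\ge3$, $\mathcal X_{\rm PS}(\theta)\subseteq\mathcal X_{\rm Exact}(\epsilon,\theta)$. If Assumption 1 holds and $2400P^2\delta\le\alpha$, then with probability at least $1-\beta$, for all $\theta>0$,*

$$\mathcal X_{\rm Exact}(\epsilon/\Lambda_0,\,2\theta/\Lambda_0)\subseteq\mathcal X_{\rm PS}(\theta).$$

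## 4. Robustness Maximization

Zhou et al. (2024) advocate maximizing the radius under a cost limit $c(x)\le\tau$. Let $\theta^*(\epsilon)$, $\theta_{\rm MLA}$ and $\theta_{\rm PS}$ be the suprema of the feasible radii in the three models, with value zero if no radius is feasible. The inclusions above hold for all radii at once, so they give the following immediately.

**Corollary 3.** *Whenever the inclusions of Theorems 1 and 3, respectively, hold,*

$$n\,\theta^*\big((1-\eta)\epsilon/n\big)\le\theta_{\rm MLA}\le\theta^*(\epsilon),\qquad\tfrac12\Lambda_0\,\theta^*(\epsilon/\Lambda_0)\le\theta_{\rm PS}\le\theta^*(\epsilon).$$

The sets (6) shrink as $\theta$ grows, so bisection applies. System (7) is jointly linear in $(x,\theta)$ and needs only one solve.

## 5. Conclusion

Samples from an arbitrary log-concave distribution suffice to build a compact linear approximation of an RHS-WDRJCC with controlled conservativeness. The factor is constant when the risk is small and the number of rows is polynomial in its inverse. It is $O(\log^2P)$ in general. The constants have not been optimized, and no numerical experiments are reported.

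It remains open whether an absolute constant is attainable from samples for all $P$ and $\epsilon$. The gap between $\log P$ and $\log^2P$ for pairwise scalings is also open.

## Appendix. Proofs

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular, $1-g$ is log-concave. So are $G_p(t)=\mathbb P^*[u_p>t]$ and $1-G_p$. Each $u_p$ has a density $f_p$, so there are almost surely no ties within a row.

The first lemma shows that the joint risk cannot rise abruptly along a ray from the anchor. It plays the role that the inequality of Nazarov (2003) plays for Gaussian maxima.

**Lemma 1.** *Let $0<\gamma\le\min_pG_p(z_p)$ and $w\ge0$. Put $\phi(\lambda)=\log\big(2Pg(z-\lambda w)/\gamma\big)$. Then $\phi(\lambda)\le\lambda^3\phi(1)$ for all $\lambda\ge1$.*

*Proof.* First replace $u$ by its sum with a small independent Gaussian vector. Then $g$ is smooth and $\pi_p=-\partial_pg$ is positive. Moreover, $\pi_p(y)$ is the integral of the density over $\{u_p=y_p,\ u\le y\}$, so it is log-concave in $y$.

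Fix $y\le z$, and note that $g(y)\ge\gamma$. Put $T=2\log(2Pg(y)/\gamma)$, so that $e^{-T}\le1/4$. Let $v$ minimize the coercive function

$$g(v)+e^{-T}\langle\pi(y),v-y\rangle\qquad\text{over }v\ge y.$$

We claim that $v\ge z$. Let $\mu_p=G_p(y_p)/f_p(y_p)$. Log-concavity of $G_p$ gives $G_p(y_p+T\mu_p)\le e^{-T}G_p(y_p)$. Also, $\pi_p(y)\mu_p\le G_p(y_p)\le g(y)$. Comparing $v$ with $y+T\mu$ therefore gives

$$g(v)\le e^{-T}(1+T)Pg(y)<2e^{-T/2}Pg(y)=\gamma.$$

Thus $G_p(v_p)<G_p(z_p)$ for every $p$, which proves the claim.

Whenever $v_p>y_p$, optimality gives $\pi_p(v)=e^{-T}\pi_p(y)$. By log-concavity, $\pi_p(y+s(v-y))\ge e^{-sT}\pi_p(y)$ for these $p$ and $s\in[0,1]$. Integrating along the segment yields

$$g(y)\ge g(y)-g(v)\ge\frac{1-e^{-T}}T\langle\pi(y),v-y\rangle\ge\frac3{4T}\langle\pi(y),z-y\rangle.$$

At $y=z-\lambda w$, this reads $\lambda\phi'(\lambda)\le\frac83\phi(\lambda)\le3\phi(\lambda)$. Integration gives the inequality for the smoothed vector.

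To remove the smoothing, apply the result with any $\gamma'<\gamma$, which is admissible once the noise is small. The marginals of $u$ have no atoms, so $g$ converges pointwise as the noise vanishes. Finally let $\gamma'\uparrow\gamma$. ∎

We next fix the sampling event. The relative deviation inequalities (Boucheron et al. 2005, Theorem 5.1) state the following. If a class of sets has at most $S$ traces on any $2N$ points, then with probability at least $1-\beta/2$, each of its members $A$ satisfies

$$|\mathbb P^*(A)-\mathbb P_N(A)|^2\le d\,\max\{\mathbb P^*(A),\mathbb P_N(A)\},\tag{8}$$

where $d=\frac4N\log(16S/\beta)$. We use two classes:

- The sets $\{t<u_p\le t'\}$ have $S\le P(2N+1)^2$, so we may take $d=\delta$.
- The sets $\{u\le y',\ u\not\le y\}$ have $S\le(2N+1)^{2P}$, so we may take $d=P\delta$.

Infinite upper endpoints are allowed. Let $\mathcal E$ be the event that (8) holds for both classes and there are no ties. It has probability at least $1-\beta$. By the arithmetic–geometric mean inequality, (8) implies for every $B\ge1$ that

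$$\max\{\mathbb P^*(A),\mathbb P_N(A)\}\le(1+1/B)\min\{\mathbb P^*(A),\mathbb P_N(A)\}+Bd.\tag{9}$$

These bounds are uniform, so they apply to sets defined by the data.

**Lemma 2.** *Let $J\ge20$, $\epsilon\le1/10$ and $J^2P\delta\le\epsilon$. On $\mathcal E$,*

$$G_p(z_p)\ge\frac\Delta{40P},\quad G_p(z'_p)-G_p(z_p)\ge\frac\Delta{40P},\quad G_p(z'_p)\le\frac\Delta P,\quad G_p(q_p)\le2.1\epsilon,$$

*and $1\le R\le120PJ$. In particular, $g(z)\le g(z')\le\Delta$.*

*Proof.* We have $1/N\le\delta\le\Delta/(20P)$. Hence $\Delta/(10P)\le m/N\le\Delta/(5P)$ and $2m\le k$. The four sets have empirical masses $m/N$, $m/N$, $2m/N$ and $k/N$. The four bounds now follow from (9) with $B=1$.

The function $\psi_p=-\log(1-G_p)$ is convex and nonincreasing, and $q_p\le z'_p<z_p$. Therefore

$$1\le\frac{z_p-q_p}{z_p-z'_p}\le\frac{\psi_p(q_p)-\psi_p(z_p)}{\psi_p(z'_p)-\psi_p(z_p)}\le\frac{3\epsilon}{\Delta/(40P)}=120PJ.\qquad∎$$

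For $w\ge0$, let $A(w)=\{u\le z,\ u\not\le z-w\}$. Denote its true and empirical masses by $a(w)$ and $a_N(w)$, so that $g(z-w)=g(z)+a(w)$. The function

$$\chi(w)=-\log\frac{1-g(z-w)}{1-g(z)}$$

is convex and nondecreasing, with $\chi(0)=0$. Since $a=(1-g(z))(1-e^{-\chi})$, we have $a\le\chi$. Moreover,

$$\chi(w)\le(1+1/J)\,a(w)\qquad\text{if }g(z)\le\tfrac1{4J}\text{ and }a(w)\le\tfrac1{4J}.\tag{10}$$

**Lemma 3.** *Under the hypotheses of Theorem 1(ii), on $\mathcal E$, every $j\in[J-14]$ satisfies*

$$\{y:g_N(y)\le j\Delta/n\}\subseteq\mathcal R_j\subseteq\{y:g(y)\le(j+11)\Delta\}.$$

*Proof.* Since $M\ge2$, we have $\epsilon\le1/(4J)$, so Lemma 2 applies. For the second class of sets, (9) with $B=J$ and the sample condition give

$$\max\{\mathbb P^*(A),\mathbb P_N(A)\}\le(1+1/J)\min\{\mathbb P^*(A),\mathbb P_N(A)\}+M^{1-n}\Delta/n.\tag{11}$$

We use repeatedly that multiplying a number at most $\epsilon$ by $1+1/J$ adds at most $\Delta$.

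*First inclusion.* Let $g_N(y)\le j\Delta/n$. Then $y\ge q$. Let $Y_p$ be the largest sample value in row $p$ that does not exceed $y_p$, and put $W=(z-Y)^+$. Set

$$\zeta_{ph}=\mathbb 1\{u_{(h)p}>y_p\},\qquad r_{i\nu}=\mathbb 1\{u_i\in A(M^{-\nu}W)\}.$$

These values satisfy (5a) and (5b).

We have $a_N(W)\le g_N(Y)=g_N(y)$. By (11), $na(W)\le(j+2)\Delta$. By (10), $n\chi(W)\le(j+3)\Delta$. Convexity of $\chi$ then gives

$$nM^\nu a(M^{-\nu}W)\le nM^\nu\chi(M^{-\nu}W)\le n\chi(W)\le(j+3)\Delta.$$

A second application of (11) gives (5c).

*Second inclusion.* Let $(y,\zeta,r)$ satisfy (5), and let $U$ be uniform on $(0,1)$. Probabilities and expectations below are over $U$. Put

$$h_p=\#\{h:\zeta_{ph}>U\},\qquad Y_p=u_{(h_p+1)p},\qquad W=(z-Y)^+.$$

Then $0\le W\le z-q$, and (5a) gives $y\ge\mathbb EY\ge z-\mathbb EW$.

If $u_i\in A(M^{-\nu}W)$, then (5b) applies to some $p$ with $h=h_p\ge1$, and so $r_{i\nu}>U$. Thus $\mathbb E\,a_N(M^{-\nu}W)\le\frac1N\sum_ir_{i\nu}$. By (5c) and (11),

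$$nM^\nu\,\mathbb E\,a(M^{-\nu}W)\le(j+7)\Delta\le\epsilon,\qquad\nu=0,\dots,n-1.\tag{12}$$

Let $\sigma$ be the first $\nu<n$ with $a(M^{-\nu}W)\le1/(4J)$, and let $\sigma=n$ if there is none. For $1\le\nu\le n$, Markov's inequality and (12) at scale $\nu-1$ give

$$M^\nu\Pr[\sigma=\nu]\le\frac{4J\epsilon M}n=\frac1{8J\ell n}.\tag{13}$$

Hence $\Omega=\mathbb EM^\sigma$ lies in $[1,\,1+1/(8J\ell)]$. Jensen's inequality with the probability weights $M^\sigma/\Omega$ gives

$$\chi(\mathbb EW/\Omega)\le\mathbb E\big[M^\sigma\chi(M^{-\sigma}W)\big].$$

By (10) and (12), the outcomes with $\sigma<n$ contribute at most $(j+8)\Delta$ to the right side.

If $\sigma=n$, then $M^{-n}W\le(z-q)/R\le z-z'$. Lemma 2 and (10) give $\chi(M^{-n}W)\le2\Delta$. By (13), these outcomes contribute at most $\Delta$. Adding $g(z)\le\Delta$, we obtain

$$g(z-\mathbb EW/\Omega)\le(j+10)\Delta\le\epsilon.$$

It remains to remove $\Omega$. Apply Lemma 1 with $w=\mathbb EW/\Omega$, $\lambda=\Omega$ and $\gamma=\Delta/(40P)$. Here $\phi(1)\le\ell$ and $\Omega^3-1\le4(\Omega-1)$, so $\phi(\Omega)-\phi(1)\le1/(2J)$. Therefore

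$$g(y)\le g(z-\mathbb EW)\le e^{1/(2J)}(j+10)\Delta\le(j+11)\Delta.\qquad∎$$

### Proof of Theorem 1

Work on $\mathcal E$. Part (i) is in Lemma 2. For part (ii), put $J'=J-14$.

*Safety.* Define

$$\rho(y)=\int_0^\infty\big(\epsilon-2\Delta-g(y-t\mathbf 1)\big)^+dt.$$

Let $y\in\mathcal Y_e$, with associated values $t_j$. For $t\ge0$, let $b(t)$ be the number of indices with $t_j\ge t$. If $b(t)\ge1$, the smallest such index is at most $J'-b(t)+1$. Lemma 3 and monotonicity give

$$g(y-t\mathbf 1)\le(J'-b(t)+12)\Delta=\epsilon-2\Delta-b(t)\Delta.$$

Consequently $\rho(y)\ge\Delta\int_0^\infty b(t)\,dt=\Delta\sum_jt_j\ge\theta$.

The set $\{\rho\ge\theta\}$ is closed and convex, as shown by Shen and Jiang (2021). Indeed, $\rho$ is continuous. Subtracting a nonnegative constant from a log-concave function and taking the positive part preserves log-concavity. The integrand is therefore log-concave in $(y,t)$, and so $\rho$ is log-concave.

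It follows that $\rho\ge\theta$ on the closed convex hull in (6). Wherever $g\le\epsilon$, (11) gives $g_N\le g+2\Delta$. Hence $\rho^N_\epsilon\ge\rho$, which proves the right inclusion.

*Conservativeness.* Suppose $\rho^N_{(1-\eta)\epsilon/n}(y)\ge\theta/n$. Let $t(s)$ be the length of $\{t\ge0:g_N(y-t\mathbf 1)\le s\}$. For $s<1$, this set is empty or a closed bounded interval starting at zero. Since $(1-\eta)\epsilon\le J'\Delta$, Fubini's theorem gives

$$\frac\theta n\le\int_0^{J'\Delta/n}t(s)\,ds\le\frac\Delta n\sum_{j=1}^{J'}t(j\Delta/n).$$

Put $t_j=t(j\Delta/n)$, and let $e$ be the first index with $t_e>0$. Lemma 3 gives $y-t_j\mathbf 1\in\mathcal R_j$ for $j\ge e$. Thus $y\in\mathcal Y_e$. ∎

### Proof of Corollary 1

For (i), fix $a$ and $\eta$. As $\epsilon\to0$, uniformly over $P\le\epsilon^{-a}$, we have $M\to\infty$ and

$$\frac{\log(120PJ)}{\log M}\le\frac{a\log(1/\epsilon)+O(1)}{\log(1/\epsilon)-\log\log(1/\epsilon)-O(1)}\longrightarrow a.$$

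Hence $n\le\lfloor a\rfloor+1$ for small $\epsilon$.

For (ii), the reduced risk level ensures $M\ge2$, so $n=O(\log P)$. The reduction itself costs a factor $O(1+\epsilon\log P)$. ∎

### Proof of Corollary 2

The bound on $\epsilon$ says that $M\ge40H\ell$. Work on $\mathcal E$. The hazard rate $\lambda_p$ is the derivative of the convex function $-\log G_p$. Lemma 2 gives

$$z_p-q_p\le\frac{\log(G_p(q_p)/G_p(z_p))}{\lambda_p(q_p)}\le\frac\ell{\lambda_p(q_p)},\qquad z_p-z'_p\ge\frac{\log(G_p(z'_p)/G_p(z_p))}{\lambda_p(z_p)}\ge\frac1{40\lambda_p(z_p)}.$$

By the same lemma, $q_p$ and $z_p$ lie between the median and the upper $\Delta/(40P)$-quantile. Thus $R\le40H\ell\le M$, so $n=1$ and Theorem 1 applies. ∎

### Proof of Theorem 2

Put $\alpha=\epsilon/(2\Lambda)$, and let $e_p$ be the $p$-th unit vector. For $t=\alpha/(4P)$, we have $g(y(\alpha e_p)-t\mathbf 1)\le5\alpha/4$. By the strong law, the empirical risk is eventually at most $3\alpha/2$. Hence (2) places every $\alpha e_p$ in $\mathcal X_{\rm Exact}(2\alpha,\theta)$ for $\theta\le\theta_0=\alpha^2/(8P)$.

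For large $N$, every pair with $\xi_{ip}\le\epsilon/2$ appears in (3). For large $P\epsilon$, both $\alpha/2$ and $6/P$ are at most $\epsilon/2$.

Suppose every $\alpha e_p$ satisfies (3), with multiplier $s_p$, and put $s=\max_ps_p$. In a solution with multiplier $s$, at most $2\epsilon N\le N/4$ samples have $r_i\ge s/2$. The other samples form a set $I$ with $|I|\ge3N/4$, and

$$\kappa_{ip}\xi_{ip}\ge s/2\qquad\text{for }i\in I\text{ and }\xi_{ip}\le\epsilon/2.\tag{14}$$

The solution for $\alpha e_p$ also gives

$$\sum_{i:\,\xi_{ip}\le\alpha/2}\kappa_{ip}\,\frac\alpha2\le\epsilon Ns\qquad\text{for each }p.\tag{15}$$

(i) Here $\alpha=14\sqrt{\epsilon/P}$. Let $Q$ contain the $P/2$ rows with the largest $w_p$. Call a sample *typical* if $\min_{p\notin Q}\xi_{ip}\le6/P$ and at least $P\alpha/8$ of its coordinates in $Q$ are at most $\alpha/2$.

For fixed $Q$, the first condition fails with probability at most $e^{-3}$. By Chebyshev's inequality, the second fails with probability at most $16/(P\alpha)$. There are finitely many choices of $Q$, so eventually at least $3N/4$ samples are typical for each choice.

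At least $N/2$ typical samples lie in $I$. For these, (14) and the product form give $\kappa_{ip}\ge sP/12$ for all $p\in Q$. Summing (15) over $Q$ yields

$$\frac N2\cdot\frac{P\alpha}8\cdot\frac{sP}{12}\cdot\frac\alpha2\le\frac P2\,\epsilon Ns.$$

Thus $P\alpha^2\le192\epsilon$, which contradicts $P\alpha^2=196\epsilon$.

(ii) Here $\alpha=20\epsilon/\log(P\epsilon)$. The variable

$$V_i=\sum_p\xi_{ip}^{-1}\,\mathbb 1\{1/P\le\xi_{ip}\le\alpha/2\}$$

has mean $P\log(P\alpha/2)$ and variance at most $P^2$. By Chebyshev's inequality and the strong law, at least $3N/4$ samples eventually have $V_i$ above half its mean. At least $N/2$ of them lie in $I$. Summing (15) over $p$ and using (14) gives

$$\frac N2\cdot\frac{\alpha s}4\cdot\frac P2\log\frac{P\alpha}2\le P\epsilon Ns.$$

Thus $\alpha\log(P\alpha/2)\le16\epsilon$. This is false for large $P\epsilon$, because the left side is $(20-o(1))\epsilon$. ∎

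### Proof of Theorem 3

*Safety.* Suppose (7) holds and $u_{ip}>y_p$. Then $u_{ip}>q_p$, so $r_i\ge1$. Hence $g_N(y)\le\epsilon/2$. The integrand of $\rho^N_\epsilon(y(x))$ is therefore at least $\epsilon/2$ on $[0,2\theta/\epsilon]$, which proves feasibility.

*Conservativeness.* Work on $\mathcal E$. Lemma 2 applies with risk $\alpha$ and $J=20$. In particular, $R\le2400P$, and so $RP\delta\le\alpha$.

Let $x\in\mathcal X_{\rm Exact}(\alpha,2\theta/\Lambda_0)$ and $y=y(x)-(2\theta/\epsilon)\mathbf 1$. Then $g_N(y)\le\alpha$. Otherwise, by left continuity, the integrand of $\rho^N_\alpha(y(x))$ would vanish from some point before $2\theta/\epsilon$, and its integral would be less than $2\theta/\Lambda_0$. It follows that $y\ge q$.

Put $w=(z-y)^+\le z-q$. By (9), $a(w)\le2.1\alpha$. Thus $g(z-w)\le3\alpha$, and (10) gives $\chi(w)\le3\alpha$.

At most $(2m+1)P\le\alpha N$ samples have zero slopes. Give them $r_i=1$. For the others, put

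$$\varrho_i=\max_p\frac{w_p}{z_p-u_{ip}}\le R,\qquad r_i=\big(1+4\ell_0(\varrho_i-1)\big)^+.$$

Since $y\ge z-w$, these values satisfy the last constraints of (7). Moreover, $\varrho_i>t$ implies $u_i\in A(w/t)$. Therefore

$$\frac1N\sum_ir_i\le\alpha+4\ell_0\int_{1-1/(4\ell_0)}^Ra_N(w/t)\,dt.$$

For $t\le1$ in this range, apply Lemma 1 with $\gamma=\alpha/(800P)$. We have $\phi(1)\le\ell_0$ and $t^{-3}\le1+1/\ell_0$. Thus $g(z-w/t)\le3e\alpha$, and (9) gives $a_N(w/t)\le17\alpha$.

For $t\ge1$, convexity gives $a(w/t)\le\chi(w)/t\le3\alpha/t$. Hence $a_N(w/t)\le6\alpha/t+P\delta$. Altogether,

$$\frac1N\sum_ir_i\le18\alpha+4\ell_0(6\alpha\log R+\alpha)\le30\ell_0^2\,\alpha=\frac\epsilon2.$$

Thus $x\in\mathcal X_{\rm PS}(\theta)$. ∎
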